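\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{tion}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\allowdisplaybreaks
\journal{}

\begin{document}

\begin{frontmatter}

\title{Intermittent pinning of a small patch of one node in strongly coupled reaction-diffusion neural networks with invertible delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual criteria for synchronizing delayed reaction-diffusion neural networks by intermittent pinning use an input spread over the whole spatial domain. We study a model-based input made of finitely many actuators in an arbitrarily small open patch of one node. The network is strongly connected, with state and spatial diffusion coupling. The delayed weight matrix is invertible, the delay $\tau(t)$ lies between two positive constants, and $t-\tau(t)$ is increasing and bi-Lipschitz. If the slopes of the delayed activations have a positive lower bound, we prove global synchronization at any prescribed exponential rate, once the coupling is strong enough. This holds for every schedule with bounded cycles and control widths bounded below, provided that the delay is constant or does not exceed the control widths. For any other delay in the class, it holds for suitable schedules with arbitrarily short control spans and arbitrarily long rests. For sigmoidal activations, bounded targets and delays not exceeding the control widths, we prove global synchronization above an explicit coupling threshold that depends on neither the patch nor the schedule. Positivity of the slopes cannot be dropped. If the rests are uniformly longer than the delay, there is a ReLU network that no intermittent input can synchronize, even one acting on all nodes everywhere outside a small ball.
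\end{abstract}

\end{frontmatter}

\section{Introduction}
Neural networks whose states depend on a space variable are described by reaction-diffusion equations, and the finite speed of transmission adds a time-varying delay. When many such networks are coupled, a basic question is how little control is needed to make all of them follow a given trajectory, which may be chaotic.

Control has been economized in two ways. Pinning reduces the number of controlled nodes, and \cite{CLL07} showed that one node is enough under strong coupling. Intermittent control reduces the controlled time; aperiodic schedules were studied in \cite{LC2015}, and with delays in \cite{LC15}. For reaction-diffusion nodes, \cite{WW2014} introduced hybrid coupling, which consists of state coupling and spatial diffusion coupling. Liu, Chen and Zhou \cite{LCZ} gave the spatial coupling a dissipative sign, and they obtained criteria for synchronizing delayed networks by aperiodically intermittent pinning of one node. A later development is \cite{LK2021}.

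In \cite{LCZ} the input acts at every point of the spatial domain. Economizing in space is a harder matter. Static feedback with finitely many actuators is available when they are distributed finely enough over the domain \cite{FB2012,AT2014}. Without delay, a fixed small patch is enough, because a parabolic equation with Lipschitz nonlinearity can be steered exactly to a trajectory \cite{FI1996}; see \cite{BRS2011} for the use of such results in stabilization. With delay this route is closed. The null controllability theorem of \cite{ABDM2014} needs the delayed coefficient to vanish rapidly near the final time. For equations with memory, null controllability from a fixed patch fails \cite{GI2013}, and moving patches are used instead \cite{CZZ2017}. Boundary stabilization with a state delay has been achieved for linear equations on an interval \cite{HK2016,LS2020}. In a synchronization problem, however, the coefficients of the error equation depend on space, on time and on the unknown error itself, so the spatial modes do not decouple.

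We therefore investigate \emph{the complete synchronization of the network of \cite{LCZ} by an input that acts on one node, on an arbitrarily small patch, and intermittently in time}. The answer depends on the delayed feedback. If it is invertible, it repeats the action of the input on the patch during the rest spans, and this can be exploited. We assume that $t-\tau(t)$ is increasing and bi-Lipschitz, and that the delayed weight matrix is invertible. Under the standing assumptions of Section \ref{pre}, we prove three theorems.
\begin{enumerate}
\item If the slopes of the delayed activations have a positive lower bound, strong coupling gives global synchronization at any prescribed exponential rate. The delay and the schedule must be compatible in the sense of Definition \ref{comp}. This allows delays of any size and arbitrarily small proportions of control time.
\item For activations such as $\tanh$, a bounded target and a delay not exceeding the control widths, global synchronization is possible above an explicit coupling threshold. The threshold involves neither the patch nor the schedule.
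\item For ReLU activations and rests uniformly longer than the delay, synchronization can be impossible at every coupling strength, even if all nodes are controlled outside a small ball.
\end{enumerate}
The inputs in the first two theorems are computed from the model, so they use more information than the proportional controller of \cite{LCZ}. To our knowledge, the underlying stabilization result is new even for a single delayed semilinear heat equation.

Section \ref{pre} collects the assumptions and two lemmas. Section \ref{main} states the theorems, and Section \ref{nu} applies them to the example of \cite{LCZ}. Section \ref{conclude} lists what remains open. The proofs are in the appendices.

\section{Preliminaries}\label{pre}
Let $\Omega\subset\R^m$ be a bounded connected open set with Lipschitz boundary, for instance a cube. A single neural network with $n$ neurons is
\begin{align}\label{node}
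\partial_tw=\cA w-Cw+Ag(w)+Bh(w(t-\tau(t),x))+\eta,\qquad w|_{\partial\Omega}=0.
\end{align}
Here $(\cA w)_k=\cA_kw_k=\sum_{l=1}^mD_{kl}\,\partial^2w_k/\partial x_l^2$, with constants $D_{kl}\ge d>0$. The matrix $C=\mathrm{diag}(c_1,\dots,c_n)$ is positive definite, $A,B\in\R^{n\times n}$ and $\eta\in\R^n$. The activations act componentwise.

\begin{asu}\label{lip}
The functions $g_k$ and $h_k$ are globally Lipschitz, with constants $g^\star$ and $h^\star$.
\end{asu}

\begin{asu}\label{delay}
The delay is a Lipschitz function on $\R$. There are constants $\tau_-,\tau,\Lambda$ such that $0<\tau_-\le\tau(t)\le\tau$ and $\Lambda^{-1}\le1-\dot\tau(t)\le\Lambda$ almost everywhere.
\end{asu}

We write $\alpha(t)=t-\tau(t)$ and $\beta=\alpha^{-1}$, so that $\tau_-\le\beta(t)-t\le\tau$. Powers of $\alpha$ and $\beta$ denote iterates. The sequence $t,\alpha(t),\alpha^2(t),\dots$ is called the \emph{chain} of $t$.

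The coupling matrix $\Xi=(\xi_{jk})\in\R^{N\times N}$, $N\ge2$, is irreducible, with nonnegative off-diagonal entries and zero row sums. It need not be symmetric. Let $p=(p^1,\dots,p^N)^T$ be its positive left null vector with $\sum_jp^j=1$. For $v\in\R^N$,
\[
-\sum_{j,k}p^j\xi_{jk}v^jv^k=\frac12\sum_{j\ne k}p^j\xi_{jk}(v^j-v^k)^2 .
\]
Let $\mu>0$ be the minimum of this form subject to $\sum_jp^jv^j=0$ and $\sum_jp^j(v^j)^2=1$.

As in \cite{LC2015,LCZ}, a \emph{schedule} consists of control spans $[t_i,s_i]$ and rest spans $(s_i,t_{i+1})$, where $0=t_0<s_0\le t_1<s_1\le\cdots$. Put $\cW=\bigcup_i[t_i,s_i]$.

\begin{asu}\label{sched}
There are $0<\theta\le\omega<\infty$ such that $s_i-t_i\ge\theta$ and $t_{i+1}-t_i\le\omega$ for all $i$.
\end{asu}

Assumptions \ref{lip}--\ref{sched} are in force throughout. The proportion $\theta/\omega$ may be arbitrarily small.

\begin{mydef}\label{comp}
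The delay and the schedule are \emph{compatible} if at least one of the following conditions holds.
\begin{itemize}
\item[(C1)] There is $\Lambda_1$ such that $\Lambda_1^{-1}\le(\alpha^j)'\le\Lambda_1$ almost everywhere, for all $j\ge1$.
\item[(C2)] Most chains meet a control span: as $J\to\infty$,
\[
\epsilon_J:=\sup_{\sigma\ge J\tau}\mathrm{mes}\{t\in[\sigma,\sigma+1]:\ \alpha^j(t)\notin\cW\text{ for }0\le j\le J\}\to0 .
\]
\end{itemize}
\end{mydef}

Condition (C1) is a uniform version of the notion of a conservative delay in \cite{OMR2017}.

\begin{lem}\label{pairs}
\begin{itemize}
\item[(a)] A constant delay is compatible with every schedule.
\item[(b)] Every delay is compatible with every schedule for which $\theta\ge\tau$.
\item[(c)] For every delay and all $\theta,R>0$, there is a compatible schedule whose control widths all equal $\theta$ and whose rest widths are all at least $R$.
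\end{itemize}
\end{lem}
The proof is in Appendix A.

\begin{tion}
The symbol $|\cdot|$ denotes the Euclidean or the spectral norm, $\chi_E$ is the indicator of a set $E$, and $\chi_r=\chi_{(\beta(r),\infty)}$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)^n$ and $\|\cdot\|_I$ for that of $L^2(I\times\Omega)^n$. For a network state $e=(e^1,\dots,e^N)$ we use $\|e\|^2=\sum_jp^j\|e^j\|^2$. Its mean is $\bar e=\sum_jp^je^j$, and $\one y$ stands for $(y,\dots,y)$. The letter $K$ denotes constants that may change from line to line, and $K_T$ may also depend on a time horizon $T$.
\end{tion}

Fix a nonempty open \emph{patch} $\cO\subset\Omega$ and any orthonormal basis of $L^2(\cO)$. Its elements, extended by zero, are the shapes of the actuators. Let $\Pi_M$ project each component of a function orthogonally onto the span of the first $M$ shapes. An input $u\in L^2$ is \emph{$M$-admissible} if $u=\chi_\cW\Pi_Mu$. Such an input vanishes outside $\cW\times\cO$.

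For $Q\ge1$, let $\mathcal C_Q$ be the set of pairs $(a,q)$ of measurable $n\times n$ matrix functions of $(t,x)$ such that $|a|\le Q$ and $q$ is diagonal with entries in $[1/Q,Q]$. The next lemma is the core of the paper.

\begin{lem}\label{key}
Let $B$ be invertible, and let the delay and the schedule be compatible. For all $Q\ge1$ and $\kappa>0$ there are $M$ and $K$ with the following property. Let $r\ge0$, $(a,q)\in\mathcal C_Q$, $y_0\in L^2(\Omega)^n$, and let $F\in L^2$ be supported in $[r,\beta(r)]\times\Omega$. Then there is an $M$-admissible $v$ such that the solution of
\begin{align}\label{lin}
\partial_ty=\cA y+ay+\chi_rBq\,(y\circ\alpha)+F+v,\qquad y(r)=y_0,\quad y|_{\partial\Omega}=0,
\end{align}
satisfies
\begin{align}\label{linest}
\sup_{t\ge r}\mathrm e^{\kappa(t-r)}\|y(t)\|+\|\mathrm e^{\kappa(t-r)}v\|_{(r,\infty)}\le K\big(\|y_0\|+\|F\|_{(r,\infty)}\big).
\end{align}
\end{lem}
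The proof is in Appendix B.

\begin{rem}
Suppose that a solution of the adjoint equation vanishes on the patch during the control spans. Invertibility of $Bq$ makes it vanish on the patch during all images of these spans under $\beta$, in the same way as a nonvanishing coupling transmits information in a cascade system \cite{GT2010}. Here the cascade is infinite. We treat all its levels at once with a Carleman weight that does not decrease along $\beta$. A uniform estimate then follows by the compactness-uniqueness method \cite{BLR1992}, applied to limits of time translates as in \cite{SS1974}.
\end{rem}

\section{Main results}\label{main}

\subsection{Network model}
We take the network of \cite{LCZ}, with coupling strength $c\ge0$ and an input at the first node:
\begin{align}\label{net}
\partial_tw^j={}&\cA w^j-Cw^j+Ag(w^j)+Bh(w^j\circ\alpha)+\eta\nonumber\\
&+c\sum_{k=1}^N\xi_{jk}\big(\Gamma^1w^k-\Gamma^2\Delta w^k\big)+\delta_{j1}u,\qquad w^j|_{\partial\Omega}=0 .
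\end{align}
The matrices $\Gamma^i=\mathrm{diag}(\gamma_1^i,\dots,\gamma_n^i)$ are nonnegative, with $\gamma_k^1+\gamma_k^2>0$ for every $k$. Thus pure state coupling and pure spatial diffusion coupling are both included. Initial values belong to $C([-\tau,0];L^2)$. The target $\pi$ is any solution of (\ref{node}).

Put $e^j=w^j-\pi$, $\tilde g(y)=g(\pi+y)-g(\pi)$ and $\tilde h(y)=h(\pi+y)-h(\pi)$. The error equation is
\begin{align}\label{err}
\partial_te=\cL e+A\tilde g(e)+B\,\tilde h(e)\circ\alpha+(u,0,\dots,0),
\end{align}
where the nonlinear terms act node by node, and $\cL$ is the sum of $\cA-C$ and the coupling. The operator $\cL$ preserves the orthogonal decomposition $e=\one\bar e+z$, and it acts on the mean as $\cA-C$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, and put
\[
m_c=\min_k\big\{c_k+c\mu(\gamma_k^1+\lambda_1\gamma_k^2)\big\}.
\]
Integration by parts gives
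\begin{align}\label{diss}
\langle\cL e,e\rangle\le-d\|\nabla e\|^2-\min_kc_k\|e\|^2,\qquad \langle\cL z,z\rangle\le-m_c\|z\|^2\quad\text{if }\bar z=0 .
\end{align}
Hence $\cL$ generates a compact analytic contraction semigroup. By the method of steps, (\ref{err}) has a unique solution in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1_0)$ for each $u\in L^2_{\rm loc}$. Complete synchronization means that $\|e(t)\|\to0$.

\subsection{Complete synchronization with uniformly increasing activations}

\begin{thm}\label{thm1}
Let $B$ be invertible, and let the delay and the schedule be compatible. Suppose that for some $h_->0$,
\begin{align}\label{slope}
h_k(s)-h_k(s')\ge h_-(s-s')\qquad\text{for all }s\ge s'\text{ and all }k .
\end{align}
Then, for every patch $\cO$ and every $\kappa>0$, there are $M$, $c_0$ and $K$ such that the following holds. For every $c\ge c_0$, every target and all initial values, there is an $M$-admissible input for which
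\[
\|e(t)\|+\|u\|_{(t,\infty)}\le K\mathrm e^{-\kappa t}\max_{-\tau\le s\le0}\|e(s)\|,\qquad t\ge0 .
\]
\end{thm}
The proof is in Appendix C. Lemma \ref{pairs} gives at once the following consequence.

\begin{col}
Let $B$ be invertible and let (\ref{slope}) hold. If the delay is constant, or if $\tau\le\theta$, the conclusion of Theorem \ref{thm1} holds with no further condition on the schedule. For any delay satisfying Assumption \ref{delay}, it holds for some schedule with control spans as short, and rest spans as long, as one wishes.
\end{col}

\begin{rem}
The input is constructed on successive time blocks of fixed length. On each block it is determined by the history at the start of the block, together with the model, the target, the delay and the schedule. The constants $M$, $c_0$ and $K$ come from a compactness argument and are not explicit.
\end{rem}

\begin{rem}
Theorem \ref{thm1} cannot be improved to synchronization in finite time. Suppose that $e=0$ on $(T,\infty)\times(\Omega\setminus\overline\cO)$ with $T\ge0$. By (\ref{err}), $B\,\tilde h(e)\circ\alpha=0$ on this set, so $e=0$ on $(\alpha(T),\infty)\times(\Omega\setminus\overline\cO)$. Iterating, we find that $e(0)$ already vanished outside $\overline\cO$.
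\end{rem}

\begin{rem}\label{norest}
If there are no rest spans, Theorem \ref{thm1} holds for every $B$ and every Lipschitz $h$. Indeed, invertibility of $Bq$ is used only in Step 3 of the proof of Lemma \ref{obs}, and the conclusion of that step is automatic when $\cW=[0,\infty)$.
\end{rem}

\subsection{Complete synchronization with sigmoidal activations}
Saturating activations do not satisfy (\ref{slope}). Their boundedness can be used instead, and it leads to an explicit coupling threshold.

\begin{thm}\label{thm2}
Let $B$ be invertible, let $g_k,h_k\in C^1(\R)$ with $h_k'>0$ everywhere, and let the target be bounded on $[-\tau,\infty)\times\Omega$. Suppose that
\begin{align}\label{thr}
m_c>|A|g^\star+\sqrt\Lambda\,|B|h^\star .
\end{align}
Let $\cO$ be any patch.
\begin{itemize}
\item[(i)] If the delay and the schedule are compatible, there are $M$ and $\kappa>0$ such that, for all sufficiently small initial errors, some $M$-admissible input gives $\|e(t)\|+\|u\|_{(t,\infty)}=O(\mathrm e^{-\kappa t})$.
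\item[(ii)] If $g$ and $h$ are bounded and $\tau\le\theta$, the same holds for all initial errors, with $M$ and $\kappa$ independent of them.
\end{itemize}
\end{thm}
The proof is in Appendix D.

\begin{rem}
Inequality (\ref{thr}) is the energy condition under which the uncontrolled nodes synchronize with one another. In part (ii), no additional coupling is needed to make them follow the target, however small the patch and however long the rests are.
\end{rem}

\subsection{Failure of synchronization with rectifying activations}
Consider nodes with one neuron, linear self-excitation and delayed inhibition:
\begin{align}\label{relu}
\partial_tw=\cA w+aw-b\big(h(w\circ\alpha)-h(0)\big),\qquad a,b>0 .
\end{align}
This is (\ref{node}) with $g(s)=s$, $A=a+c_1$, $B=-b$ and $\eta=bh(0)$. The target is $\pi=0$. Let $\phi_1>0$ be the first Dirichlet eigenfunction of $-\cA$.

\begin{thm}\label{thm3}
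Suppose that $\inf_i(t_{i+1}-s_i)>\tau$. Let $h$ be Lipschitz, convex, nondecreasing, nonconstant and bounded below, and let $\mathcal B$ be any ball with closure in $\Omega$. Then there are $a,b>0$ and $R_0\ge0$ with the following property. Couple nodes (\ref{relu}) as in (\ref{net}), with any $\Xi$ and any $c\ge0$, and start all of them from $-R\phi_1$ with $R>R_0$. Apply to every node an arbitrary $L^2_{\rm loc}$ input that vanishes outside $\cW\times(\Omega\setminus\mathcal B)$. Then
\[
\limsup_{t\to\infty}\mathrm e^{-t/2}\|e(t)\|=\infty .
\]
For the ReLU function $h(s)=\max(s,0)$, one can take $R_0=0$.
\end{thm}
The proof is in Appendix E. Together, Theorems \ref{thm1} and \ref{thm3} give an exact condition on the slopes.

\begin{col}
Let the delay and the schedule be compatible, with $\inf_i(t_{i+1}-s_i)>\tau$. Let the patch not be dense in $\Omega$, and let $0\le h_-<h^\star$. Consider all networks with invertible $B$ whose delayed activations have slopes in $[h_-,h^\star]$. Each of them can be globally synchronized to every target, for large $c$, by inputs vanishing outside $\cW\times\cO$ if and only if $h_->0$.
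\end{col}

\begin{rem}
The obstruction comes from the combination of the two restrictions on the input. Without rest spans, the strongly coupled ReLU network can be synchronized from any patch, by Remark \ref{norest}. With inputs on all nodes and on all of $\Omega$, and with $\theta>\tau$, one can drive the error to zero and hold it there for a time $\tau$, after which it stays zero. Theorem \ref{thm3} also applies to the softplus function $\log(1+\mathrm e^s)$. Hence the boundedness assumption in Theorem \ref{thm2}(ii) cannot simply be omitted.
\end{rem}

\section{A numerical example}\label{nu}
We evaluate (\ref{thr}) for the example of \cite{LCZ}, whose uncoupled node is reported there to be chaotic. The data are $\Omega=(-4,4)$, $D_{k1}=0.1$, $g_k=h_k=\tanh$, $\tau(t)=1.1+0.2\sin t$, $C=\Gamma^1=\Gamma^2=I$, and
\[
A=\begin{pmatrix}2&-0.1\\-5&3\end{pmatrix},\quad
B=\begin{pmatrix}-1.5&-0.1\\-0.2&-2.5\end{pmatrix},\quad
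\Xi=\begin{pmatrix}-2&1&0&1\\1&-2&1&0\\1&0&-2&1\\0&1&1&-2\end{pmatrix}.
\]
We have $\det B=3.73$, $|A|<6.099$, $|B|<2.523$ and $\Lambda=1.25$, so the right side of (\ref{thr}) is less than $8.93$. The vector $p$ is uniform, and the symmetric part of $-\Xi$ has eigenvalues $0,2,3,3$. Thus $\mu=2$. Since $\lambda_1>0.154$, we get $m_c\ge1+2.308c$, and (\ref{thr}) holds for $c\ge3.44$. A target with bounded initial values is bounded, by the maximum principle.

By Theorem \ref{thm2}(ii), for $c\ge3.44$ this network can be globally synchronized from any subinterval of the first node, under any schedule with $\theta\ge1.3$. For instance, the input may be confined to $(0,0.008)$ and to the spans $[1300i,1300i+1.3]$, that is, to one thousandth of the domain and one thousandth of the time. For comparison, the static criterion of \cite{LCZ} is verified there with $c=250$ and a proportional input on the whole domain during at least $98\%$ of the time. We make no claim about the size of our input, which may be very large.

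\section{Conclusion}\label{conclude}
With invertible delayed weights, a compatible schedule and strong enough coupling, an arbitrarily small patch of one node is sufficient to synchronize a delayed reaction-diffusion network intermittently. We proved this globally for uniformly increasing activations, and for sigmoidal ones when the target is bounded and $\tau\le\theta$. For ReLU activations it can fail. We have not determined how far compatibility or the invertibility of $B$ can be weakened. It also remains to estimate the number of actuators and the size of the input.

\section*{Appendix A: Proof of Lemma \ref{pairs}}
Part (a) holds because $(\alpha^j)'=1$.

A chain decreases by at least $\tau_-$ and at most $\tau$ at each step, so it cannot jump over a closed interval of length $\tau$. If $\theta\ge\tau$, it follows that $\epsilon_J=0$ as soon as $J\tau_-\ge\omega$. This proves (b).

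For (c), put $H=\lceil\tau/\theta\rceil$, $P=H\theta+R$ and $\varrho=1+1/H$. Divide the $i$th \emph{slot} $[iP,iP+H\theta]$ into $H$ closed intervals of length $\theta$. We shall choose one interval from each slot as a control span, taking $[0,\theta]$ from slot $0$. Every such choice has rest widths at least $R$ and cycle lengths at most $2P$.

For $1\le i\le l$, let $Z_{i,l}$ be the set of $t\in[lP,(l+1)P)$ whose chain misses the intervals chosen in slots $i,\dots,l-1$. Fix $\nu$ and put
\[
S_i=\sum_{l=i}^\nu\varrho^{l-i}\,\mathrm{mes}\,Z_{i,l},\qquad\text{so that }S_\nu=P .
\]
We make the choices in the order $\nu-1,\nu-2,\dots,1$. The chain of each point of $Z_{i,l}$ meets at least one of the $H$ intervals of slot $i-1$. Averaging over these intervals shows that one of them gives
\[
S_{i-1}\le P+\varrho(1-1/H)S_i=P+(1-H^{-2})S_i .
\]
Hence $S_i\le H^2P$ for all $i$, and $\mathrm{mes}\,Z_{i,l}\le H^2P\varrho^{-(l-i)}$ for $1\le i\le l\le\nu$. Each slot offers finitely many choices, so a diagonal argument yields one schedule for which this bound holds for all $1\le i\le l$.

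Now let $J\tau_->(k+1)P$ and $t\ge J\tau$, with $t\in[lP,(l+1)P)$. Then $l\ge k+1$ and $\alpha^J(t)<(l-k)P$. If $\alpha^j(t)\notin\cW$ for all $j\le J$, it follows that $t\in Z_{l-k,l}$. Therefore $\epsilon_J\le(2+1/P)H^2P\varrho^{-k}$, and (C2) holds. \qed

\section*{Appendix B: Proof of Lemma \ref{key}}
We begin with a classical type of interior Carleman estimate; compare \cite{SS1987}. We include the proof because we need it on the whole time axis. In the next two lemmas, norms are $L^2$ norms in $(t,x)$ with $t\in\R$.

\begin{lem}\label{carl}
Let $x_0\in\R^m$ and $0<R_1<R_3$. There are $\lambda,s_0,K>0$ such that, with $\psi(x)=\exp(-\lambda|x-x_0|^2)$,
\[
s^{3/2}\|\mathrm e^{s\psi}v\|\le K\|\mathrm e^{s\psi}(\partial_t+\cA)v\|,\qquad s\ge s_0,
\]
whenever $v\in L^2(\R;H^1(\R^m)^n)$ is supported in $\{R_1\le|x-x_0|\le R_3\}$ and $(\partial_t+\cA)v\in L^2$.
\end{lem}

\begin{proof}
It suffices to treat one component, for all large $\lambda$. By truncation and mollification, we may take $v$ smooth and compactly supported in a slightly larger shell. After rescaling the coordinates, $\cA_k=\Delta$ and $\psi=\mathrm e^{\lambda\psi_0}$, where $\nabla\psi_0\ne0$ on the shell. For $z=\mathrm e^{s\psi}v$ we have $\mathrm e^{s\psi}(\partial_t+\Delta)v=P_1z+P_2z$, where
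\[
P_1=\Delta+s^2|\nabla\psi|^2,\qquad P_2=\partial_t-2s\nabla\psi\cdot\nabla-s\Delta\psi .
\]
Integration by parts gives
\begin{align*}
2\langle P_1z,P_2z\rangle&=\iint4s\nabla^2\psi(\nabla z,\nabla z)+\big(4s^3\nabla^2\psi(\nabla\psi,\nabla\psi)-s\Delta^2\psi\big)z^2,\\
\iint\psi|\nabla z|^2&=\iint-\psi zP_1z+\big(s^2\psi|\nabla\psi|^2+\tfrac12\Delta\psi\big)z^2 .
\end{align*}
With positive constants independent of $\lambda$, we have $\nabla^2\psi\ge-K_0\lambda\psi I$, $|\nabla\psi|\le K_0\lambda\psi$ and $\nabla^2\psi(\nabla\psi,\nabla\psi)\ge(k_0\lambda^4-K_0\lambda^3)\psi^3$. Consequently,
\begin{align*}
\|P_1z+P_2z\|^2\ge{}&\|P_1z\|^2+s^3(4k_0\lambda^4-K_1\lambda^3)\iint\psi^3z^2\\
&-K_\lambda s\big(\|z\|\|P_1z\|+\|z\|^2\big),
\end{align*}
with $K_1$ independent of $\lambda$. Take $\lambda$ large, and then $s$ large.
\end{proof}

\begin{lem}\label{uc}
Let $\beta$ come from any delay satisfying Assumption \ref{delay}. Let $\varphi\in L^2(\R;H^1(\Omega)^n)$ satisfy
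\begin{align}\label{ineq}
|(\partial_t+\cA)\varphi|\le K\big(|\varphi|+|\varphi\circ\beta|\big)\qquad\text{a.e. in }\R\times\Omega .
\end{align}
Let $\zeta\ge0$ be a Lipschitz function of $t$ with $\zeta\circ\beta\ge\zeta$. If $\varphi=0$ on $\{\zeta>0\}\times\cO$, then $\varphi=0$ on $\{\zeta>0\}\times\Omega$.
\end{lem}

\begin{proof}
Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be concentric balls with radii $R_1<R_2<R_3$ and closures in $\Omega$. Suppose that $\varphi=0$ on $\{\zeta>0\}\times\mathcal B_1$. Since $\Omega$ is connected, it is enough to show that $\varphi=0$ on $\{\zeta>0\}\times\mathcal B_2$.

Take $\psi$ from Lemma \ref{carl}, and let $\psi_2>0$ be its value on $\partial\mathcal B_2$. Choose $\rho_0\in C_c^\infty(\mathcal B_3)$ with $0\le\rho_0\le1$ and $\rho_0=1$ on $\mathcal B_2$. Fix $\varepsilon>0$ and put
\[
\rho=\rho_0(x)\min\{1,\zeta(t)/\varepsilon\},\qquad\ell(t)=\min\{1,(\zeta(t)/\varepsilon-1)^+\}-1 .
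\]
Then $\ell$ is Lipschitz, $\ell\le0$ and $\ell\le\ell\circ\beta$. On the open set $\{\zeta>\varepsilon\}\times\mathcal B_2$ we have $\rho=1$, and outside it we have $\psi+\ell\le\psi_2$.

Let $v=\rho\,\mathrm e^{s\ell}\varphi$ and $X=\|\mathrm e^{s(\psi+\ell)}\varphi\|$. Then $X\le\|\mathrm e^{s\psi}v\|+K\mathrm e^{s\psi_2}$. Since $\ell\le\ell\circ\beta$, a change of variable gives
\[
\|\mathrm e^{s(\psi+\ell)}\varphi\circ\beta\|\le\sqrt\Lambda\,X .
\]
The function $v$ vanishes on $\R\times\mathcal B_1$, so Lemma \ref{carl} applies to it. Differentiating $\mathrm e^{s\ell}$ produces a factor $O(s)$, and the derivatives of $\rho$ are supported where $\psi+\ell\le\psi_2$. With (\ref{ineq}), we obtain
\[
s^{3/2}\|\mathrm e^{s\psi}v\|\le K(1+s)X+K\mathrm e^{s\psi_2},
\]
where $K$ is independent of $s$. Hence $X\le K\mathrm e^{s\psi_2}$ for large $s$. Letting $s\to\infty$ shows that $\varphi=0$ where $\psi+\ell>\psi_2$, and in particular on $\{\zeta\ge2\varepsilon\}\times\mathcal B_2$. Finally, let $\varepsilon\to0$.
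\end{proof}

Let $\mathcal T_r$ be the space of $\varphi\in L^2(r,\infty;H_0^1(\Omega)^n)$ that vanish for large $t$ and satisfy $(\partial_t+\cA)\varphi\in L^2$.

\begin{lem}\label{obs}
Let $B$ be invertible, and let the delay and the schedule be compatible. For every $Q\ge1$ there are $M$ and $K$ such that
\[
\|\varphi(r)\|+\|\varphi\|_{(r,\infty)}\le K\big(\|\mathcal P\varphi\|_{(r,\infty)}+\|\chi_\cW\Pi_M\varphi\|_{(r,\infty)}\big)
\]
for all $r\ge0$, all $\varphi\in\mathcal T_r$, and all operators $\mathcal P\varphi=\partial_t\varphi+\cA\varphi+a\varphi+qB^T(\varphi\circ\beta)$ with $(a,q)\in\mathcal C_Q$.
\end{lem}

\begin{proof}
Suppose that $|a|,|q|\le Q$ and $f=\mathcal P\varphi-k(t)\varphi$, with a scalar $k(t)\ge0$. Then
\begin{align}\label{energy}
-\frac12\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2+d\|\nabla\varphi\|^2+k\|\varphi\|^2\le\|\varphi\|\big(Q\|\varphi\|+Q|B|\,\|\varphi\circ\beta\|+\|f\|\big).
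\end{align}
Integrating this with $k=0$ bounds $\|\varphi(r)\|$ by the norms of $\varphi$ and $\mathcal P\varphi$ on $(r,\infty)$. So we only need to estimate $\|\varphi\|_{(r,\infty)}$.

Put $k_1=2(1+Q+Q|B|\sqrt\Lambda)$. Assume that, for every integer $\nu\ge1$, this estimate fails with $M=\nu$ and $K=\nu\mathrm e^{k_1\nu}$, for some initial time $r_\nu$.

\emph{Step 1: moving away from the initial time.} Multiply the $\nu$th counterexample by $\exp(k_1\min\{t-r_\nu,\nu\})$ and normalize it. We obtain functions $\varphi_\nu$ such that, with norms on $(r_\nu,\infty)$,
\[
\|\varphi_\nu\|=1,\qquad\|f_\nu\|+\|\chi_\cW\Pi_\nu\varphi_\nu\|\le1/\nu,\qquad f_\nu=\mathcal P_\nu\varphi_\nu-k_1\chi_{(r_\nu,r_\nu+\nu)}\varphi_\nu .
\]
The coefficients of $\mathcal P_\nu$ satisfy $|a_\nu|\le Q$, and $q_\nu$ is diagonal with entries in $[\mathrm e^{-k_1\tau}/Q,Q]$. Integrating (\ref{energy}) over $(r_\nu,\infty)$ gives $\|\varphi_\nu\|^2_{(r_\nu,r_\nu+\nu)}\le1/2$.

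There is $\sigma_\nu\ge r_\nu+\nu-1$ such that, at $\sigma=\sigma_\nu$,
\begin{align}\label{select}
\int_{r_\nu}^\infty\mathrm e^{-|t-\sigma|}\big(\|\varphi_\nu\|^2+\nu^2\|f_\nu\|^2+\nu^2\|\chi_\cW\Pi_\nu\varphi_\nu\|^2\big)\mathrm dt<10\,\|\varphi_\nu\|^2_{(\sigma,\sigma+1)} .
\end{align}
Indeed, over this range of $\sigma$ the integral of the left side is at most $4$, and that of the right side is at least $5$. Translate $\sigma_\nu$ to $0$, and normalize again so that $\|\varphi_\nu\|_{(0,1)}=1$. The new functions are defined at least on $(1-\nu,\infty)$.

\emph{Step 2: passage to the limit.} By (\ref{select}), and by (\ref{energy}) multiplied by a cutoff in time, $\varphi_\nu$ is bounded in $L^2(I;H_0^1)\cap H^1(I;H^{-1})$ on every bounded interval $I$. By the Aubin--Lions lemma, a subsequence converges to some $\varphi$ in $L^2_{\rm loc}(\R;L^2)$. We may also assume that the coefficients converge weakly-$*$, that the translated maps $\alpha_\nu,\beta_\nu$ converge locally uniformly, and that the endpoints of the translated control spans converge. Denote the limits again by $a,q,\alpha,\beta,\cW$. The limit schedule is doubly infinite, with the same $\theta$ and $\omega$.

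We use the following fact. If $y_\nu\to y$ in $L^2_{\rm loc}$, and if uniformly bi-Lipschitz maps $\beta_\nu$ converge locally uniformly to $\beta$, then $y_\nu\circ\beta_\nu\to y\circ\beta$ in $L^2_{\rm loc}$. This follows by approximating $y$ by a continuous function. Hence
\begin{align}\label{limit}
\partial_t\varphi+\cA\varphi+a\varphi+qB^T(\varphi\circ\beta)=0\qquad\text{in }\R\times\Omega,
\end{align}
where $a$ and $q$ are bounded, and $q$ is diagonal with entries at least $\mathrm e^{-k_1\tau}/Q$. By (\ref{select}), $\chi_\cW\Pi_M\varphi=0$ for every $M$. Thus
\[
\varphi=0\text{ on }\cW\times\cO,\qquad\|\varphi\|_{(0,1)}=1,\qquad\int_\R\mathrm e^{-|t|}\|\varphi(t)\|^2\mathrm dt\le10 .
\]
The energy inequality for (\ref{limit}) gives $\|\nabla\varphi\|_{(\sigma,\sigma+1)}\le K\|\varphi\|_{(\sigma,\sigma+2+\tau)}$ for all $\sigma$. So $\hat\varphi=\mathrm e^{-|t|}\varphi$ belongs to $L^2(\R;H_0^1)$, and it satisfies (\ref{ineq}).

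Condition (C1) passes to the limit. If (C2) holds, apply the above fact to the indicators of the translated control sets, composed with $\alpha_\nu^j$. Since $\sigma_\nu\to\infty$, the bound $\epsilon_J$ holds in the limit on every unit interval. In that case $\bigcup_{j\ge0}\beta^j(\cW)$ has full measure in $\R$.

\emph{Step 3: propagation in time.} Suppose that $\varphi=0$ on $I\times\cO$ for an open interval $I$. Then (\ref{limit}) gives $qB^T(\varphi\circ\beta)=0$ there, and so $\varphi=0$ on $\beta(I)\times\cO$. By induction, $\varphi=0$ on $\beta^j(\cW)\times\cO$ for all $j\ge0$.

\emph{Step 4: propagation in space.} Under (C2), $\varphi=0$ on $\R\times\cO$. Lemma \ref{uc} with $\zeta=1$ gives $\varphi=0$, a contradiction.

Under (C1), choose an interval $I=(t_*-\delta,t_*+\delta)\subset\cW$ with $t_*<0$ and $2\delta<\tau_-$. The intervals $\beta^j(I)$, $j\ge0$, are disjoint. Define $\zeta(\beta^j(t))=\delta-|t-t_*|$ for $t\in I$ and $j\ge0$, and put $\zeta=0$ elsewhere. This function is Lipschitz by (C1), and $\zeta\circ\beta\ge\zeta$. By Step 3 and Lemma \ref{uc}, $\hat\varphi(\beta^j(t_*))=0$ in $L^2(\Omega)^n$ for every $j\ge0$.

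For $t\in[\alpha(t_*),t_*]$ put $Y_j(t)=\|\hat\varphi(\beta^j(t))\|^2$. The energy inequality on $[\beta^j(t),\beta^j(t_*)]$, together with (C1), gives
\[
Y_j(t)\le K\int_t^{t_*}(Y_j+Y_{j+1})\,\mathrm ds,
\]
with $K$ independent of $j$. The sum $Y=\sum_{j\ge0}Y_j$ is integrable, by (C1) and because $\hat\varphi\in L^2$. It satisfies $Y(t)\le2K\int_t^{t_*}Y$, so $Y=0$ by Gronwall's lemma. The intervals $\beta^j([\alpha(t_*),t_*])$ cover $[0,1]$, and this contradicts $\|\varphi\|_{(0,1)}=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Multiply $y$, $v$ and $F$ by $\mathrm e^{\kappa(t-r)}$. This replaces $a$ by $a+\kappa I$ and $q$ by $\mathrm e^{\kappa\tau(t)}q$, and it increases the norm of $F$ by a factor of at most $\mathrm e^{\kappa\tau}$. After enlarging $Q$, it therefore suffices to prove (\ref{linest}) with $\kappa=0$. Put
\[
\mathcal P\varphi=\partial_t\varphi+\cA\varphi+a^T\varphi+\beta'\,(q\circ\beta)B^T(\varphi\circ\beta).
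\]
Its coefficients belong to $\mathcal C_{\Lambda Q}$. The solution of (\ref{lin}) satisfies
\begin{align}\label{transp}
\int_r^\infty\big(\langle y,\mathcal P\varphi\rangle+\langle v,\varphi\rangle\big)\mathrm dt=-\langle y_0,\varphi(r)\rangle-\int_r^\infty\langle F,\varphi\rangle\,\mathrm dt,\qquad\varphi\in\mathcal T_r .
\end{align}
This identity determines $y$, because $\mathcal P\varphi=f$ can be solved backward in time, in $\mathcal T_r$, for every $f\in L^2$ with bounded support.

By Lemma \ref{obs}, the right side of (\ref{transp}) is a linear functional of the pair $(\mathcal P\varphi,\chi_\cW\Pi_M\varphi)$, of norm at most $K(\|y_0\|+\|F\|_{(r,\infty)})$. The Hahn--Banach and Riesz theorems provide $y\in L^2$ and an $M$-admissible $v$ that satisfy (\ref{transp}) and obey the same bound in $L^2$. This $y$ is the solution of (\ref{lin}). The energy inequality for (\ref{lin}) then bounds $\sup_t\|y(t)\|$.
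\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm1}}
We measure the state by
\[
\cN(t)=\Big(\|e(t)\|^2+\|\tilde h(e)\|^2_{(\alpha(t),t)}\Big)^{1/2}.
\]
Consider a block $I=(r,r+T)$ with $T\ge\tau$. The history enters (\ref{err}) only through $e(r)$ and the sources
\[
F^j=\chi_{(r,\beta(r))}B\,\tilde h(e^j)\circ\alpha ,
\]
whose norms are at most $K\cN(r)$. By (\ref{diss}) and Gronwall's lemma, uniformly in $c$,
\begin{align}\label{block}
\sup_I\|e\|\le K_T\big(\cN(r)+\|u\|_I\big).
\end{align}
Moreover,
\begin{align}\label{end}
\cN(r+T)\le\|e(r+T)\|+h^\star\|e\|_{(r+T-\tau,r+T)} .
\end{align}

\emph{Step 1: one nonlinear node.} We claim that there are $M$ and $K$, independent of $r$, $T$ and $\pi$, and an $M$-admissible $v$, such that the solution of
\begin{align}\label{red}
\partial_ty=(\cA-C)y+A\tilde g(y)+\chi_rB\,\tilde h(y)\circ\alpha+\bar F+v,\qquad y(r)=\bar e(r),
\end{align}
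with the Dirichlet condition, satisfies
\begin{align}\label{redest}
\sup_I\mathrm e^{(\kappa+1)(t-r)}\|y(t)\|+\|v\|_I\le K\cN(r).
\end{align}
We use the fixed point scheme of \cite{FPZ1995}. For $\varepsilon>0$ and $Y\in L^2(I\times\Omega)^n$, extended by zero, put
\[
a[Y]=-C+A\,\mathrm{diag}\Big(\frac{\tilde g_k(Y_k)Y_k}{Y_k^2+\varepsilon^2}\Big),\qquad
q[Y]=\mathrm{diag}\Big(\frac{\tilde h_k(Y_k)Y_k+\varepsilon^2h_-}{Y_k^2+\varepsilon^2}\Big)\circ\alpha .
\]
By (\ref{slope}), these pairs lie in one class $\mathcal C_Q$, independent of $Y$, $\varepsilon$ and $\pi$.

Let $\mathcal K(Y)$ be the set of solutions on $I$ of (\ref{lin}), with these coefficients and with data $\bar e(r),\bar F$, that satisfy (\ref{redest}) with some $M$-admissible $v$. Lemma \ref{key}, with rate $\kappa+1$, provides $M$ and $K$ for which $\mathcal K(Y)$ is always nonempty. These sets are convex. By the energy inequality and the Aubin--Lions lemma, they lie in one convex compact subset of $L^2(I\times\Omega)^n$, independent of $\varepsilon$. The graph of $\mathcal K$ is closed: if $Y_\nu\to Y$ in $L^2$, the coefficients converge boundedly in measure, and the inputs converge weakly along a subsequence.

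The Kakutani--Fan--Glicksberg theorem gives $y_\varepsilon\in\mathcal K(y_\varepsilon)$. Since $\varepsilon^2|s|/(s^2+\varepsilon^2)\le\varepsilon$, the function $y_\varepsilon$ solves (\ref{red}) up to an error bounded pointwise by $K\varepsilon$. A subsequential limit as $\varepsilon\to0$ proves the claim.

\emph{Step 2: the network.} Apply $u=v/p^1$ on $I$, and write $e=\one\bar e+z$. Let $f$ be the sum of the last three terms of (\ref{err}). By (\ref{block}) and (\ref{redest}), $\|f\|_I\le K_T\cN(r)$. By (\ref{diss}),
\[
\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-m_c\|z\|^2+m_c^{-1}\|f\|^2 .
\]
For $m_c\ge1$ it follows that
\[
\|z\|_I+\|z(r+T)\|\le K_Tm_c^{-1/2}\cN(r).
\]
The mean $\bar e$ satisfies (\ref{red}) up to a source of norm at most $K\|z\|_I$. Gronwall's lemma gives $\sup_I\|\bar e-y\|\le K_Tm_c^{-1/2}\cN(r)$. With (\ref{end}) and (\ref{redest}), we conclude that
\[
\cN(r+T)\le\big(K\mathrm e^{-(\kappa+1)T}+K_Tm_c^{-1/2}\big)\cN(r).
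\]
Choose $T$ so that the first term in the parentheses is at most $\frac12\mathrm e^{-\kappa T}$. Since $m_c\to\infty$ as $c\to\infty$, we can then choose $c_0$ so that the second has the same bound for all $c\ge c_0$. Repeating the construction for $r=0,T,2T,\dots$ gives $\cN(iT)\le\mathrm e^{-\kappa iT}\cN(0)$. The theorem follows from (\ref{block}) and (\ref{redest}). \qed

\section*{Appendix D: Proof of Theorem \ref{thm2}}
We keep the notation of Appendix C.

\emph{Step 1: differences between the nodes.} By (\ref{thr}), there is $\varepsilon>0$ such that $m_c>\varepsilon+|A|g^\star+\mathrm e^{\varepsilon\tau}\sqrt\Lambda|B|h^\star$. Suppose that, for $t\ge r$ and a scalar function $f$,
\begin{align}\label{trans}
\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-(m_c-|A|g^\star)\|z\|^2+\|z\|\big(|B|h^\star\chi_r\|z\circ\alpha\|+f\big).
\end{align}
Multiply by $\mathrm e^{2\varepsilon(t-r)}$ and integrate. The Cauchy--Schwarz inequality and a change of variable in the delayed term give
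\begin{align}\label{transest}
\sup_{t\ge r}\mathrm e^{\varepsilon(t-r)}\|z(t)\|\le K\big(\|z(r)\|+\|\mathrm e^{\varepsilon(t-r)}f\|_{L^2(r,\infty)}\big).
\end{align}

\emph{Step 2: proof of (i).} Let $e_\circ$ solve the linearized network
\[
\partial_te_\circ=\cL e_\circ+Ag'(\pi)e_\circ+\chi_rB\,(h'(\pi)e_\circ)\circ\alpha+F+(u,0,\dots,0),\qquad e_\circ(r)=e(r).
\]
The coefficients are the same at all nodes. Hence $\bar e_\circ$ solves (\ref{lin}) with $a=-C+Ag'(\pi)$, $q=h'(\pi)\circ\alpha$, source $\bar F$ and $v=p^1u$. Since $\pi$ is bounded and $h'_k$ is continuous and positive, $(a,q)\in\mathcal C_Q$ for some $Q$. Choose $v$ by Lemma \ref{key}, with rate $\varepsilon$. The function $e_\circ-\one\bar e_\circ$ satisfies (\ref{trans}) with $f=\|F\|+\|u\|$. Therefore
\[
\sup_{t\ge r}\mathrm e^{\varepsilon(t-r)}\|e_\circ(t)\|+\|u\|_{(r,\infty)}\le K\cN(r).
\]

Apply the same $u$ to (\ref{err}) on $I=(r,r+T)$. The activations are globally Lipschitz, and their derivatives are uniformly continuous on bounded sets. So for every $\varepsilon_1>0$ there is $K(\varepsilon_1)$ such that, pointwise,
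\[
|\tilde g(e_\circ)-g'(\pi)e_\circ|+|\tilde h(e_\circ)-h'(\pi)e_\circ|\le\varepsilon_1|e_\circ|+K(\varepsilon_1)|e_\circ|^{1+2/m}.
\]
By the Gagliardo--Nirenberg inequality, $L^\infty(I;L^2)\cap L^2(I;H_0^1)$ embeds in $L^{2+4/m}(I\times\Omega)$. The energy inequality and Gronwall's lemma now give
\[
\sup_I\|e-e_\circ\|\le K_T\big(\varepsilon_1+K(\varepsilon_1)\cN(r)^{2/m}\big)\cN(r).
\]
Choose first $T$ large, then $\varepsilon_1$ small, and then $\delta$ small. By (\ref{end}), we obtain $\cN(r+T)\le\cN(r)/2$ whenever $\cN(r)\le\delta$, uniformly in $r$. Iteration and (\ref{block}) prove (i), with $\kappa=T^{-1}\log2$.

In (ii) the delay and the schedule are compatible, by Lemma \ref{pairs}(b). It remains to reach $\cN\le\delta$ at some finite time.

\emph{Step 3: the mean can be moved on its own.} Let $S(t)=\mathrm e^{t\cL}$ and $T_1>0$. We claim that every vector $\one y$ is a limit of vectors
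\begin{align}\label{reach}
\int_0^{T_1}S(T_1-t)(u(t),0,\dots,0)\,\mathrm dt,\qquad u=\Pi_Mu\text{ for some }M .
\end{align}
For this claim we use the unweighted inner product. Let $\varphi_0$ be orthogonal to all the vectors (\ref{reach}), and put $\varphi(t)=S(t)^*\varphi_0$. Then $\varphi^1=0$ on $(0,T_1)\times\cO$. For each neuron $k$, the vector $\varphi_k=(\varphi_k^1,\dots,\varphi_k^N)^T$ solves
\[
\partial_t\varphi_k=(\cA_k-c_k)\varphi_k+c\,\Xi^T(\gamma_k^1-\gamma_k^2\Delta)\varphi_k .
\]
This system has constant coefficients and is parabolic in the sense of Petrovskii. Its solutions are therefore analytic in $x$ inside $\Omega$ \cite{E1969}, and so $\varphi^1=0$ on $(0,T_1)\times\Omega$.

Suppose that $v\in\R^N$ and $v^T\varphi_k=0$ on this cylinder. The equation gives $c(\gamma_k^1-\gamma_k^2\Delta)((\Xi v)^T\varphi_k)=0$. If $c>0$, the Dirichlet condition then gives $(\Xi v)^T\varphi_k=0$. Thus the set of such $v$ is a $\Xi$-invariant subspace containing $(1,0,\dots,0)^T$. The spectral projection $(1,\dots,1)^Tp^T$ is a polynomial in $\Xi$, and $p^1>0$, so this subspace contains $(1,\dots,1)^T$. Hence $\sum_j\varphi^j(t)=0$. Letting $t\to0$ proves the claim for $c>0$.

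The case $c=0$ needs no input. There $e$ itself satisfies (\ref{trans}) with $u=0$, and it decays exponentially by (\ref{transest}). From now on $c>0$.

\emph{Step 4: proof of (ii).} First apply no input. Since $g$ and $h$ are bounded, (\ref{diss}) gives $\|e(t)\|\le R$ for large $t$, with $R$ independent of the initial values. Subtracting the mean is an orthogonal projection, so
\[
\big\|\tilde g(e)-\one\,\overline{\tilde g(e)}\big\|\le\|\tilde g(e)-\one\tilde g(\bar e)\|\le g^\star\|z\|,
\]
and likewise for $h$. Hence $z=e-\one\bar e$ satisfies (\ref{trans}) with $r=0$ and $f=\|F\|$, and $\|z(t)\|\to0$.

Let $\sigma=\theta/J<1$, where $J$ is a large integer. Wait for a time $t_i$ such that $\|e(t_i)\|\le R$ and $\|z\|\le\sigma$ on $[t_i-\tau,t_i]$. Divide $[t_i,t_i+\theta]$ into $J$ steps of length $\sigma$. In the step starting at $r$, the input acts only during the \emph{burst} $(r,r+\sigma^2)$. We choose it so that the vector (\ref{reach}), with $T_1=\sigma^2$, lies within $\sigma^2$ of $-S(\sigma^2)\one\bar e(r)$. This is possible by Step 3. Since $S(\sigma^2)$ is compact, a finite list of inputs, and hence a single $M$, serves for all means with $\|\bar e(r)\|\le R$.

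In what follows, $K$ is independent of $\sigma$ and of the initial values. The nonlinear terms are bounded, so Duhamel's formula gives
\[
\|e(r+\sigma^2)-S(\sigma^2)z(r)\|\le K\sigma^2 .
\]
Consequently $\|z(r+\sigma^2)\|\le\|z(r)\|+K\sigma^2$, and $\|\bar e\|\le K\sigma$ on $[r+\sigma^2,r+\sigma]$. For small $\sigma$, the next burst again starts with $\|\bar e\|\le R$.

Let $Z(t)$ be the supremum of $\|z\|$ over the times in $[t_i-\tau,t]$ that lie outside the bursts. Outside the bursts, the nonlinear terms in the equation for $z$ have norm at most $KZ(t)$, unless $\alpha(t)$ lies in a burst. The exceptional times have measure at most $\Lambda\theta\sigma$, and at those times the terms are still bounded. The $J$ bursts together add at most $K\theta\sigma$ to $\|z\|$. Hence
\[
Z(t)\le K\sigma+K\int_{t_i}^tZ(s)\,\mathrm ds,\qquad t_i\le t\le t_i+\theta,
\]
and $Z\le K\sigma$. Thus $\|e\|\le K\sigma$ on $(t_i,t_i+\theta]$ outside the bursts. The bursts have total length $\theta\sigma$, the function $h$ is bounded, and $\tau\le\theta$. It follows that $\cN(t_i+\theta)^2\le K\sigma$. For $J$ large this is at most $\delta^2$, and Step 2 applies from that time on. \qed

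\section*{Appendix E: Proof of Theorem \ref{thm3}}
We construct a nonnegative test function that is supported in $\overline{\mathcal B}$ during the control spans and spreads over $\Omega$ during the rests. Convexity then lets us test the nonlinear equation, as in Kaplan's method \cite{K1963}.

Let $x_0$ and $\rho$ be the centre and the radius of $\mathcal B$. Choose $0<\delta\le\tau_-$ such that all rest widths are at least $\tau+2\delta$.

\emph{Step 1: two building blocks.} For $0\le s\le\omega$ put
\[
V(s,x)=(z^+)^3,\qquad z=\rho^2\Big(1-\frac s{2\omega}\Big)-|x-x_0|^2 .
\]
Then $\partial_sV\le0$. Where $z>0$, we have
\[
\cA V+kV=z\Big(24\sum_lD_{1l}(x_l-x_{0l})^2-6z\sum_lD_{1l}+kz^2\Big).
\]
For small $z$ we have $|x-x_0|^2\ge\rho^2/4$, and the first term dominates the second. For the remaining $z$, the third term dominates the second if $k$ is large. So, for large $k$, the function $G_V=\cA V+kV-\partial_sV$ is nonnegative and bounded, and it vanishes where $V$ does.

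Put $\ell_i=t_{i+1}-t_i$ and $U_i(s)=\mathrm e^{ks}\mathrm e^{s\cA}V(\ell_{i+1})$. On a bounded Lipschitz domain, the Dirichlet heat kernel at any fixed positive time lies between two positive multiples of $\phi_1(x)\phi_1(x')$ \cite{DS1984}. This applies to $\cA$ after rescaling the coordinates. Since $V(\omega)\le V(\ell_{i+1})\le V(0)$, there are $k_1,k_2>0$, independent of $i$ and $k$, such that
\begin{align}\label{iu}
k_1\mathrm e^{ks}\phi_1\le U_i(s)\le k_2\mathrm e^{ks}\phi_1,\qquad\delta\le s\le\omega .
\end{align}
Enlarge $k$ so that $k_1\mathrm e^{k\delta}\phi_1\ge V(0)$. Then $U_i(s)\ge V(s)$ for $\delta\le s\le\omega$.

\emph{Step 2: the test function.} Let $\vartheta(s)$ equal $0$ for $s\le\tau+\delta$ and $1$ for $s\ge\tau+2\delta$, and let it be linear in between. For $t\in[t_i,t_{i+1}]$ define
\[
\varphi(t)=(1-\vartheta(s))U_i(s)+\vartheta(s)V(s),\qquad s=t_{i+1}-t .
\]
The two definitions at $t_i$ agree, both being $V(\ell_i)$. The function $\varphi$ is nonnegative and bounded, and it satisfies the Dirichlet condition. For $t\in\cW$ it equals $V(s)$, so it vanishes outside $\mathcal B$. Moreover,
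\[
G:=\partial_t\varphi+\cA\varphi+k\varphi=\vartheta'(U_i-V)+\vartheta G_V\ge0 .
\]

We claim that $G\le K_1\,\varphi\circ\beta$ for a constant $K_1$. For $s<\tau+\delta$ we have $G=0$. For $s\ge\tau+\delta$, the number $s'=t_{i+1}-\beta(t)$ lies in $[\delta,s-\tau_-]$. On the support of $V(s)$ we then have
\[
\varphi(\beta(t))\ge V(s')\ge\big(\rho^2\tau_-/(2\omega)\big)^3,
\]
which bounds the term $\vartheta G_V$. If $\vartheta'(s)\ne0$, then $s'\le\tau+\delta$, so $\varphi(\beta(t))=U_i(s')$. By (\ref{iu}), this bounds the term $\vartheta'(U_i-V)$. The claim is proved.

\emph{Step 3: convexity.} The function $h$ is bounded below, and it has a supporting line of some slope $q_*>0$. Hence there is $h_0\ge0$ such that
\begin{align}\label{convex}
h(y)-h(0)\ge qy-h_0\qquad\text{for all }y\in\R\text{ and }0\le q\le q_* .
\end{align}
For ReLU we can take $q_*=1$ and $h_0=0$. Put $a=k+1$ and choose $b\ge\Lambda K_1\mathrm e^\tau/q_*$. Let
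\[
\Phi=\mathrm e^{-t}\varphi,\qquad W=b\,\beta'\,(\Phi\circ\beta)\quad(t\ge\alpha(0)).
\]
By Step 2, $(\partial_t+\cA+a)\Phi=\mathrm e^{-t}G=qW$ for $t\ge0$, with a measurable function $q(t,x)\in[0,q_*]$.

The coupling does not appear in the equation for the mean. With $H=\sum_jp^j(h(e^j)-h(0))$, that equation is
\[
\partial_t\bar e=\cA\bar e+a\bar e-b\,H\circ\alpha+\bar u .
\]
Suppose that $\|e(t)\|=O(\mathrm e^{t/2})$. We may then test this equation with $\Phi$ over $(0,\infty)\times\Omega$. Since $\bar u\Phi=0$, we obtain
\[
-\langle\bar e(0),\varphi(0)\rangle=\int_0^\infty\langle q\bar e-H,W\rangle\,\mathrm dt-\int_{\alpha(0)}^0\langle H,W\rangle\,\mathrm dt .
\]
By (\ref{convex}), both $q\bar e-H$ and $-H$ are at most $h_0$. Therefore
\[
R\,\langle\phi_1,V(\ell_0)\rangle\le h_0\int_{\alpha(0)}^\infty\!\int_\Omega W\,\mathrm dx\,\mathrm dt .
\]
The integral is finite and $\langle\phi_1,V(\ell_0)\rangle>0$. So this inequality says that $R\le R_0$, where $R_0$ does not depend on the coupling or on the inputs, and $R_0=0$ if $h_0=0$. This proves the theorem. \qed

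\end{document}
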